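\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\ep}{\varepsilon}
\newcommand{\cC}{\mathcal C}
\newcommand{\cW}{\mathcal W}
\newcommand{\cN}{\mathcal N}
\newcommand{\HH}{\mathbb H}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\begin{document}

\title{The exponential rate of the null-control cost for some nonlinear artificial advection-diffusion problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider one-dimensional advection-diffusion equations with viscosity $\ep$, artificial boundary conditions and a control at the outflow end. For a viscous conservation law with $C^1$ flux, and data with values in any fixed compact interval around $0$ on which the velocity is positive, we find the exact time beyond which the worst-case cost of null-control is exponentially small as $\ep\to0$. Beyond that time we find the exact exponent. Both depend explicitly on the flux. For times at least twice the crossing time, we also find the exponent for equations with velocity $1+o(1)$ and zero-order terms $o(1/\ep)$, whose coefficients are real and merely measurable in time. The upper and lower bounds come from one Carleman inequality of logarithmic type.
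\end{abstract}

\tableofcontents

\section*{Introduction}

\paragraph{Artificial advection-diffusion problem}
Halpern \cite{H} designed artificial boundary conditions to truncate the domain of a flow whose velocity is close to a constant, here equal to $1$. We keep these conditions, but we do not replace the flow by its linearization. For $L,T>0$ and $\ep\in(0,1)$, we consider
\[
(S_v)\quad\left\{\begin{array}{ll}
u_t+\partial_x\big(F(t,x,u)\big)-\ep u_{xx}+f(t,x,u)=0&\text{in }(0,T)\times(-L,0),\\
\ep(u_t+\partial_\nu u)=v&\text{on }(0,T)\times\{0\},\\
\ep(u_t+\partial_\nu u)+u=0&\text{on }(0,T)\times\{-L\},\\
u(0,\cdot)=u_0.
\end{array}\right.
\]
Data, coefficients and solutions are real. The state space $X\simeq L^2(-L,0)\times\mathbb R^2$ is the completion of $C^\infty([-L,0])$ for the norm
\[
\|u\|_X^2=\|u\|_{L^2}^2+\ep u(0)^2+\ep u(-L)^2 .
\]
The cost of a datum and the cost of the system are
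\[
\cC(u_0):=\inf\{\|v\|_{L^2(0,T)}:u(T)=0\},\qquad C_{obs}:=\sup_{u_0\ne0}\cC(u_0)/\|u_0\|_X,
\]
with $\inf\emptyset=+\infty$.

For $F=u$ and $f=0$, Cornilleau and Guerrero \cite[Theorem 1]{CG1} proved that $C_{obs}$ is finite, and that $C_{obs}\le Ce^{-k/\ep}$ for some $k>0$ when $T/L$ is large enough. In \cite{CG2} they extended the decay to strips in any dimension and obtained exponential growth for $T<L$.

The same question with Dirichlet conditions goes back to Coron and Guerrero \cite{CoG}. After several improvements, among them \cite{Gl,Li,DE}, Koike and Laheurte \cite{KL} showed that the threshold is $2L$ for an inflow control and $(2+2\sqrt2)L$ for an outflow control. This is the closest sharp result. Its proof expands solutions on explicit eigenfunctions, so it needs a linear autonomous equation. Estimates of the uniform control time are available for variable velocities \cite{GL,LL} and for conservation laws with Dirichlet controls \cite{GG,Le}. Our aim is to obtain exact exponents when there is no spectral decomposition.

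\paragraph{Main results}
For $T\ge2L$ and $x\in[-L,0]$, we put
\[
k_T(q):=\frac L2\big(\sqrt{2-q^2}-q\big)-\frac{1-q^2}4\,T,\qquad
R(T,x):=\min_{0\le q\le1}\Big(k_T(q)-\frac{1+q}2\,x\Big).
\]
The function $k_T$ is convex on $[0,1]$, with $k_T'(0)=-L/2$ and $k_T(1)=0$. The function $R$ decreases in $x$, and
\begin{equation}\label{Rprop}
R(T,-L)=\frac{(2+2\sqrt2)L-T}{4},\qquad R(T,x)\le-x .
\end{equation}

We say that $(H_\delta)$ holds if $F(t,x,s)$ and $f(t,x,s)$ are Borel functions vanishing for $s=0$, $F$ is $C^1$ in $(x,s)$, $f$ is $C^1$ in $s$, and
\[
|F_s-1|\le\delta,\qquad \ep|F_x|\le\delta|s|,\qquad \ep|f_s|\le\delta .
\]
These functions may depend on $\ep$, and no regularity in time is required.

\begin{theorem}\label{T1}
Assume $(H_\delta)$.
\begin{enumerate}
\item For every $T>0$, we have $C_{obs}\le\exp\big(C(1+\delta+1/T)/\ep\big)$ with $C=C(L)$.
\item Let $T\ge2L$ and $\gamma>0$. If $\ep$ and $\delta$ are small in terms of $L,T,\gamma$ only, then
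\[
\cC(u_0)\le e^{\gamma/\ep}\big\|e^{R(T,\cdot)/\ep}u_0\big\|_X\qquad\forall u_0\in X .
\]
\item Let $T\ge2L$. Fix a nonzero $u_0\in H^1(-L,0)$ with finitely many intervals of monotonicity, and let $x_0=\min\operatorname{supp}u_0$. Then, as $(\ep,\delta)\to0$ and uniformly in $(F,f)$,
\[
\ep\log\cC(u_0)\to R(T,x_0),\qquad \ep\log C_{obs}\to\frac{(2+2\sqrt2)L-T}{4}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
This covers every bounded potential $c(t,x)$, and every fixed $C^1$ nonlinearity $f(u)$ with $f(0)=0$ and bounded derivative, for data of any size. The scale $1/\ep$ in $(H_\delta)$ cannot be enlarged: see Remark \ref{scale}.
\end{remark}

Our second result has no smallness assumption, and the nonlinearity now changes the answer. Let $f=0$ and let $F=F(s)$ be a fixed $C^1$ function with $F(0)=0$ and $F'(0)=1$. Let $J$ be a compact interval, with $0$ in its interior, on which $F'>0$. We define
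\[
\cC_J:=\sup\{\cC(u_0):u_0\in H^1(-L,0)\text{ with values in }J\},\qquad
\sigma:=\min\Big\{\frac12,\ \inf_{s\in J\setminus\{0\}}\frac{F(s)}s\Big\}.
\]

\begin{theorem}\label{T2}
The cost $\cC_J$ tends to zero exponentially as $\ep\to0$ if and only if
\[
T>T_\sigma:=\frac L\sigma+\frac{4L}{1-2\sigma+\sqrt{1+4\sigma(1-\sigma)}} .
\]
More precisely, $\liminf_{\ep\to0}\ep\log\cC_J\ge0$ for $T\le T_\sigma$, while for $T>T_\sigma$
\[
\lim_{\ep\to0}\ep\log\cC_J=R_\sigma(T):=\min_{0\le q\le1-2\sigma}k_{T-L/\sigma}(q)<0 .
\]
\end{theorem}

\begin{remark}
The quotient $F(s)/s$ is the speed of a jump between $0$ and $s$. As long as all these speeds are at least $1/2$, the threshold stays equal to $T_{1/2}=(2+2\sqrt2)L$. This is the case for the Burgers flux $s+s^2/2$ with any $J\subset(-1,\infty)$. Slower waves increase the threshold. For instance, $F(s)=e^s-1$ and $J=[-M,M]$ with $M\ge2$ give $\sigma=(1-e^{-M})/M$.
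\end{remark}

The proofs rest on an inequality for the logarithm of a weighted solution. It comes from a Lyapunov functional of the type introduced by Zelenyak \cite{Z} for one-dimensional parabolic equations. Our weights are real parts of solutions of a complex eikonal equation. They play the role of the weight $(L^2-y^2)/4t$ used by Dard\'e and Ervedoza \cite{DE} for the heat equation.

Section 1 collects basic properties of the systems. Section 2 contains the Carleman inequality, and Section 3 the proofs of both theorems. The weights are constructed in the appendix.

\medskip
\noindent\textbf{Notations:}
We always put $y=x+L\in[0,L]$ and use either variable. The symbol $\sum$ without index denotes the sum over the two end points, and $\nu=\pm1$ is the outer normal. We write $\|w\|_h^2=\int_0^L(w^2+h^2w_y^2)\,dy$. Finally, $A\lesssim B$ stands for $A\le C(L)B$.

\section{Well-posedness and basic properties of the systems}

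\subsection{Direct and adjoint problems}

With $X$ as pivot space, a solution of $(S_v)$ is a function $u\in L^2(0,T;H^1)\cap H^1(0,T;(H^1)')$ such that $u(0)=u_0$ and, for all $\phi\in H^1$,
\[
\langle u_t,\phi\rangle+\int_{-L}^0\big(\ep u_x\phi_x-F(u)\phi_x+f(u)\phi\big)+\big[F(u)\phi\big]_{-L}^0+(u\phi)(-L)=v\,\phi(0).
\]
Under $(H_\delta)$ the nonlinear terms are Lipschitz from $X$ to $(H^1)'$. Lions' theorem and a contraction argument therefore give a unique solution.

For a compact time interval $I$, let $\cW(I)$ be the space of $w\in L^2(I;H^2)\cap H^1(I;L^2)$ whose two boundary traces belong to $H^1(I)$. It embeds in $C(I;H^1)$. By \cite[Section 1.2]{CG1}, solutions of the constant coefficient problem, or of its adjoint, belong to $\cW$ when the datum is in $H^1$ and the interior and boundary sources are in $L^2$. Treating lower order terms as sources, we get $u\in\cW([0,T])$ whenever $u_0\in H^1$.

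We also use the weak formulation with $F(u)=au$ and $f(u)=cu$, where $a$ and $c$ are Borel functions on $[0,T]\times[-L,0]$ with $|a-1|\le\delta$ and $\ep|c|\le\delta$. The adjoint of this linear problem is
\[
(S')\quad\left\{\begin{array}{ll}
\varphi_t+a\varphi_x+\ep\varphi_{xx}-c\varphi=0&\text{in }(0,T)\times(-L,0),\\
\ep(\varphi_t-\partial_\nu\varphi)-a\varphi=0&\text{on }(0,T)\times\{0\},\\
\ep(\varphi_t-\partial_\nu\varphi)+(a-1)\varphi=0&\text{on }(0,T)\times\{-L\},\\
\varphi(T,\cdot)=\varphi_T .
\end{array}\right.
\]
Again $\varphi\in\cW([0,T])$ if $\varphi_T\in H^1$. The next lemma is the usual fixed point reduction, as in \cite{FZ}.

\begin{lemma}\label{dual}
Assume $(H_\delta)$ and let $u_0\in X$. Suppose that
\[
|\langle u_0,\varphi(0)\rangle_X|\le M\|\varphi(\cdot,0)\|_{L^2(0,T)}
\]
for all $a,c$ as above and all $\varphi_T\in H^1$. Then $\cC(u_0)\le M$.
\end{lemma}

\begin{proof}
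For $\bar u\in L^2(0,T;X)$, set $a=\int_0^1F_s(t,x,\theta\bar u)\,d\theta$ and $c=\int_0^1f_s(t,x,\theta\bar u)\,d\theta$. Solutions of the linear problem satisfy
\[
\langle u(T),\varphi_T\rangle_X-\langle u_0,\varphi(0)\rangle_X=\int_0^Tv\,\varphi(\cdot,0).
\]
By the Riesz theorem, the convex set $\Gamma(\bar u)$ of those with $\|v\|_{L^2}\le M$ and $u(T)=0$ is not empty. The energy estimate and the Aubin--Lions lemma put all these sets in one compact convex subset of $L^2(0,T;X)$. If $\bar u_n\to\bar u$, the coefficients and their boundary values converge boundedly almost everywhere along a subsequence, so $\Gamma$ has a closed graph. Kakutani's theorem gives $u\in\Gamma(u)$.
\end{proof}

\subsection{Reduction to differential inequalities}

For $0<h\le\mu\le1$, we consider functions $w\in\cW(I)$ which satisfy, almost everywhere,
\begin{align}
\big|hw_t-h^2w_{yy}+\tfrac14w\big|&\le\delta\,(|w|+h|w_y|)&&\text{in }I\times(0,L),\label{int}\\
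|\mu w_t+h\partial_\nu w|&\le|w|+|v|\,1_{\{y=L\}}&&\text{on }I\times\{0,L\}.\label{bd}
\end{align}

If $u=e^{x/2\ep}w$ solves $(S_v)$, then
\[
\ep w_t-\ep^2w_{yy}+\tfrac14w=(1-F_s)(\ep w_y+\tfrac12w)-\ep e^{-x/2\ep}(F_x+f),
\]
and $\ep w_t+\ep\partial_\nu w+\frac12w=v1_{\{y=L\}}$ on the boundary. Thus \eqref{int} and \eqref{bd} hold with $h=\mu=\ep$ and $3\delta$ in place of $\delta$.

If $\varphi(t,x)=e^{-x/2\ep}w(T-t,y)$ solves $(S')$, the right-hand side of the interior equation becomes $(a-1)(\ep w_y-\frac12w)-\ep cw$. With $2\delta$ in place of $\delta$, we get \eqref{int} for $h=\ep$, together with
\begin{equation}\label{bd2}
\big|\ep w_t+\ep\partial_\nu w+\tfrac12w\big|\le\delta|w|\qquad\text{on }I\times\{0,L\}.
\end{equation}

\begin{lemma}\label{growth}
If \eqref{int} and \eqref{bd} hold with $\delta\le2$ and $v=0$, then $\|w(t')\|_h\le e^{C_0(t'-t)/h}\|w(t)\|_h$ for $t\le t'$, with $C_0=C_0(L)$.
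\end{lemma}

\begin{proof}
Put $r=hw_t-h^2w_{yy}$ and $r'=\mu w_t+h\partial_\nu w$. Multiplication by $w_t$ gives
\[
\frac12\frac d{dt}\|w\|_h^2+h\int w_t^2+h\mu\sum w_t^2=\int(r+w)w_t+h\sum r'w_t .
\]
We conclude with Young's inequality, $h\le\mu$, and the trace inequality $\sum w^2\lesssim h^{-1}\|w\|_h^2$.
\end{proof}

\subsection{Comparison and dissipation for conservation laws}

Here $F$ is as in Theorem \ref{T2} and $u_0\in H^1$. We put
\[
\cN(m):=m_t+F'(m)m_x-\ep m_{xx},\qquad V(t):=\frac1\ep\int_0^t|v| .
\]

\begin{lemma}\label{comp}
Let $u\in\cW(I)$ solve the equation and the boundary conditions of $(S_v)$. Let $m\in\cW(I)$ satisfy $u\le m$ at the initial time. Assume that, at almost every interior or boundary point where $u>m$,
\[
\cN(m)\ge0,\qquad \ep(m_t+m_x)\ge v\ \ (x=0),\qquad \ep(m_t-m_x)+m\ge0\ \ (x=-L).
\]
Then $u\le m$. The same holds with all inequalities reversed.
\end{lemma}

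\begin{proof}
We subtract the relations and multiply by $d=(u-m)_+$. As $u$ and $m$ are bounded,
\begin{align*}
\frac12\frac d{dt}\|d\|_X^2+\ep\int d_x^2&\le\int(F(u)-F(m))d_x-\big[(F(u)-F(m))d\big]_{-L}^0\\
&\le\ep\int d_x^2+C_\ep\|d\|_X^2 .
\end{align*}
Gronwall's lemma gives $d=0$.
\end{proof}

In particular,
\begin{equation}\label{max}
\min(0,\min u_0)-V(t)\le u(t,x)\le\max(0,\max u_0)+V(t).
\end{equation}
By truncation of $F$, this shows that $(S_v)$ has a unique solution in $\cW([0,T])$ for every $v\in L^2(0,T)$. As in \cite{GG,Le}, we now compare it with travelling waves.

\begin{lemma}\label{diss}
Let $t_1>L/\sigma$. There is $c>0$ such that, if $u_0$ has values in $J$, $\ep\le c$ and $V(t_1)\le c$, then
\[
|u(t_1,x)|\le e^{((1-\sigma)x-c)/\ep}+V(t_1).
\]
\end{lemma}

\begin{proof}
Changing $u$ into $-u$ and $F(s)$ into $-F(-s)$, we only need the upper bound. Let $s_+=\max J$, so that $u\le s_++V$.

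First take $k=\frac13\min_JF'\le\frac13$ and $m_0=s_+e^{k(y-kt)/\ep}$. Where $u>m_0+V$ we have $m_0<s_+$. There $F'(m_0+V)\ge2k$ if $c$ is small, and so $\cN(m_0+V)\ge0$. The boundary inequalities follow from $k-k^2\ge0$ and $1-k-k^2\ge0$. Hence $u\le m_0+V$.

Next choose $0<\sigma'<\sigma''<\sigma$ and $t_0>0$ with $\sigma'(t_1-t_0)>L$. Since $F(s)>\sigma''s$ on $(0,s_+]$, the solution of
\[
U'=F(U)-\sigma''U,\qquad U(0)=s_+,
\]
increases from $0$ to $s_+$ on $(-\infty,0]$. We extend it to an increasing $C^2$ function on $\mathbb R$. As $U'/U\to1-\sigma''$ at $-\infty$, we have $U(\xi)\le Ce^{(1-\sigma)\xi}$ for $\xi\le0$.

Let $m=U(\xi)+V$ with $\xi=(y-\sigma'(t-t_0))/\ep$, for $t\in[t_0,t_1]$. We have $u\le m$ wherever $\xi\ge0$, in particular at $t=t_0$. Where $\xi<0$,
\[
\cN(m)=\ep^{-1}U'\big(\sigma''-\sigma'+F'(U+V)-F'(U)\big)+V'\ge0
\]
if $c$ is small. At $x=0$ we have $\ep(m_t+m_x)=(1-\sigma')U'+|v|\ge v$. At $x=-L$, the inequality $u>m$ forces $U<m_0\le s_+e^{-k^2t_0/\ep}$. For small $\ep$ this gives $U-(1+\sigma')U'\ge0$, because $(1+\sigma')(1-\sigma'')<1$. Thus $u\le m$, and we take $t=t_1$.
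\end{proof}

\section{A logarithmic Carleman inequality}

Let $I=[t_0,t_1]$. We call \emph{weight} a smooth function $\psi$ on $I\times[0,L]$ such that, with $\alpha:=\psi_y$ and some function $\beta>0$,
\begin{equation}\label{weight}
\beta^2=\alpha^2-\psi_t-\tfrac14,\qquad \beta_t=(2\alpha\beta)_y,\qquad \alpha(\cdot,0)=0 .
\end{equation}
To a weight and to $w\in\cW(I)$ we associate
\begin{gather*}
z:=e^{-\psi/h}w,\qquad p:=\frac{hz_y}\beta,\qquad G:=\tfrac12\log(1+z^2+p^2),\qquad g:=hG,\\
A:=\frac1{\sqrt{1+z^2}}\arctan\frac p{\sqrt{1+z^2}},\qquad E(t):=\int_0^L\beta\,(pA-G)\,dy .
\end{gather*}
Note that $0\le pA\le p^2$ and $|A|\sqrt{1+z^2}\le\pi/2$. The function $g\ge0$ measures, on the exponential scale, by how much $w$ exceeds $e^{\psi/h}$.

\begin{theorem}\label{carl}
Let $\psi$ be a weight, let $0<h\le\mu\le1$, and let $w$ satisfy \eqref{int} and \eqref{bd}. Then
\begin{multline}\label{C}
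hE(t_1)-hE(t_0)+\frac12\iint\beta g_y^2+\int_I\big(h^2\beta pA+2\alpha\beta g\big)(t,L)\,dt\\
\le\delta^2K_I+Ch+2h\int_Ie^{-\psi(t,L)/h}|v|\,dt,
\end{multline}
where $K_I=\int_I\int_0^L\big((1+|\alpha|)^2+\beta^2\big)/\beta$. The constant $C$ depends only on the weight, and is also valid on subintervals of $I$.
\end{theorem}

\begin{proof}
The function $z$ satisfies
\begin{equation}\label{z}
hz_t=h^2z_{yy}+2\alpha hz_y+(\beta^2+h\alpha_y)z+r_1,\qquad |r_1|\le\delta\big((1+|\alpha|)|z|+h|z_y|\big).
\end{equation}
Put $N=hp_y+\beta z$ and $\rho=(1+z^2+p^2)^{-1}$. Then \eqref{z} reads
\begin{equation}\label{zN}
hz_t=\beta N+2\alpha\beta p+r,\qquad r=r_1+h(\alpha_yz+\beta_yp).
\end{equation}
Moreover $g_y=\rho pN$, so that $g_y^2\le\rho N^2$.

\emph{Derivative of $E$.} As functions of $(z,p)$, the quantities $A$ and $\Lambda=pA-G$ satisfy
\[
A_p=\rho,\qquad\Lambda_p=A,\qquad\Lambda_z=pA_z-\rho z .
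\]
Since $\beta p_t=hz_{yt}-\beta_tp$, we get
\[
\partial_t(\beta\Lambda)=-\beta_tG+hAz_{yt}+\beta(pA_z-\rho z)z_t .
\]
We integrate by parts, using $h\partial_yA=\rho hp_y+\beta pA_z$:
\begin{equation}\label{dE}
E'=-\int\beta_tG-\int\rho Nz_t+\big[hAz_t\big]_0^L .
\end{equation}
This computation is justified when $z$ is smooth in time. The general case follows by reflection and mollification in time. Indeed, the approximations converge in $\cW(I)$, and $\rho$ and $A$ are bounded and continuous, so the time integral of \eqref{dE} passes to the limit.

We multiply \eqref{dE} by $h$ and insert \eqref{zN}. By \eqref{weight},
\[
\int\big(\beta_tg+2\alpha\beta g_y\big)\,dy=(2\alpha\beta g)(t,L).
\]
Therefore
\begin{equation}\label{id}
hE'+\int\rho N(\beta N+r)+(2\alpha\beta g)(t,L)=h\sum\nu A\,hz_t .
\end{equation}

\emph{Interior terms.} Since $\rho(z^2+p^2)\le1$,
\[
\rho N(\beta N+r)\ge\frac\beta2\rho N^2-\frac{\rho r^2}{2\beta}\ge\frac\beta2g_y^2-\delta^2\,\frac{(1+|\alpha|)^2+\beta^2}\beta-Ch^2 .
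\]

\emph{Boundary terms.} Condition \eqref{bd} and $h\le\mu$ give
\[
\Big|hz_t+\nu\frac h\mu\beta p\Big|\le C|z|+e^{-\psi/h}|v|1_{\{y=L\}} .
\]
As $|A|\le2$, $|Az|\le2$, $pA\ge0$ and $\mu\le1$, we obtain
\[
\nu A\,hz_t\le-h\beta pA+C+2e^{-\psi/h}|v|1_{\{y=L\}} .
\]
It remains to integrate \eqref{id} over $I$.
\end{proof}

The error term $\delta^2K_I$ does not depend on $w$. It never has to be absorbed, which is why no strict pseudo-convexity is asked of the weight.

\begin{corollary}\label{cor}
Assume in addition that $v=0$, $\|z(\cdot,L)\|_{L^2(I)}\le1$ and $\|hz_y(t_0)\|_{L^2}\le1$. Then, for every $B>0$,
\[
\frac12\iint\beta g_y^2+B\int_Ig(t,L)\,dt\le\int_0^L(\beta g)(t_1,y)\,dy+\delta^2K_I+C(\psi,B)\sqrt h .
\]
\end{corollary}

\begin{proof}
We have $hE(t_0)\le h\int\beta p^2(t_0)\le Ch$ and $hE(t_1)\ge-\int(\beta g)(t_1)$. With $Y=p/\sqrt{1+z^2}$ we have $pA=Y\arctan Y$, hence $|Y|\le1+2pA$. For $0<s\le1$, it follows that
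\[
G\le|z|+\log(1+|Y|)\le|z|+2s(1+pA)+\log(1/s).
\]
Taking $s=ch$ with $c=c(\psi,B)$ small, we get
\[
(B+2|\alpha|\beta)g\le h^2\beta pA+Ch|z|+Ch\log(e/h).
\]
We insert this in \eqref{C}.
\end{proof}

The following family of weights is constructed in Appendix \ref{app}.

\begin{lemma}\label{W}
There are functions $\psi_\eta$, $0<\eta\le1$, which are weights on every compact subinterval of $(0,\infty)$ and satisfy $\alpha_\eta\le0$. As $\eta\to0$, the functions $\psi_\eta,\alpha_\eta,\beta_\eta$ converge locally uniformly on $(0,\infty)\times[0,L]$ to continuous functions $\psi_0,\alpha_0,\beta_0$. Moreover:
\begin{itemize}
\item[(i)] for $t\ge2L$, $\beta_0(t,\cdot)=0$ and $\psi_0(t,y)=R(t,x)+x/2$;
\item[(ii)] $\psi_0(t,L)=0$ for $t\le2L$, and $\psi_0(t,L)\le0$ for $t\ge2L$;
\item[(iii)] if $\beta_0(t,y)>0$, then $\beta_0(t,\cdot)>0$ on $[y,L]$;
\item[(iv)] for some $t_\flat\in(0,2L)$ and $c>0$, we have $\beta_0>0$ and $\psi_\eta\ge c\eta^4t^{-3}$ on $(0,t_\flat]\times[0,L]$.
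\end{itemize}
\end{lemma}

\section{Observability and control}

\subsection{Observability results}

We begin with an estimate whose constant is not sharp.

\begin{proposition}\label{rough}
There are $K>0$ and $h_0\in(0,1]$, depending only on $L$, with the following property. Let $\lambda\ge1$ and $0<\tau\le h_0/\lambda$. Let $w\in\cW([0,\tau])$ satisfy $|\ep w_t-\ep^2w_{yy}|\le\lambda(|w|+\ep|w_y|)$ in the interior and $|\ep w_t+\ep\partial_\nu w|\le\lambda|w|$ on the boundary. Then
\[
\|w(\tau)\|_{H^1}\le e^{K/(\ep\tau)}\|w(\cdot,L)\|_{L^2(0,\tau)} .
\]
\end{proposition}

\begin{proof}
\emph{Step 1.} We claim that there are $M>2$ and $h_0$ such that, for $h\le h_0$, every solution of \eqref{int} and \eqref{bd} on $[0,1]$ with $\delta=2$ and $v=0$ satisfies
\begin{equation}\label{step}
\|w(1)\|_h\le e^{(M-2)/h}\big(\|w(\cdot,L)\|_{L^2(0,1)}+e^{-M/h}\|w(0)\|_h\big).
\end{equation}
For a constant $\beta\ge1$ and $M=\beta^2+\frac14$, the function $\psi=M(1-t)$ is a weight, and $K_I\le2L\beta$. By homogeneity we may assume that the bracket in \eqref{step} equals $1$.

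Lemma \ref{growth} gives $\|w(1)\|_h\le e^{(M+C_0)/h}$, so $\int g(1,y)\,dy\lesssim\beta^2$ by Jensen's inequality. For $h$ small in terms of $\beta$, Corollary \ref{cor} with $B=\beta^2$ yields
\[
\beta\iint g_y^2+\beta^2\int_0^1g(t,L)\,dt\lesssim\beta^3 .
\]
Hence $\int_0^1\max_yg\,dt\lesssim\beta$, and there is $t\in[\frac12,1]$ with $\max_yg(t,y)\lesssim\beta$. At this time, $\|w(t)\|_h\le\beta\sqrt L\,e^{(M/2+C\beta)/h}$. By Lemma \ref{growth} again, $\|w(1)\|_h\le e^{(M/2+C'\beta)/h}$ with $C'=C'(L)$. We fix $\beta$ so large that $M/2+C'\beta\le M-2$, which proves the claim.

\emph{Step 2.} We conclude with a telescoping sum, as in \cite{Mi}. Let $\mathcal O=\|w(\cdot,L)\|_{L^2(0,\tau)}$. Rescaling an interval $[t,t+\ell]\subset[0,\tau]$ to $[0,1]$ puts us in the setting of Step 1 with $h=\ep\ell$ and $\mu=\ep$, because $\lambda\ell\le1$. Since $\ell^{-1/2}\le1/h\le e^{1/h}$, we get
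\[
\|w(t+\ell)\|_{H^1}\le e^{M/h}\mathcal O+e^{-1/h}\|w(t)\|_{H^1}.
\]
Put $\theta=\frac{M+1}{M+2}$, $h_j=\ep(1-\theta)\theta^j\tau$ and $a_j=e^{-(M+1)/h_j}\|w(\theta^j\tau)\|_{H^1}$. Then $a_j\le e^{-1/h_j}\mathcal O+a_{j+1}$ and $a_j\to0$. As $\sum_je^{-1/h_j}\le\sum_jh_j\le1$, we obtain $a_0\le\mathcal O$.
\end{proof}

We can now prove the sharp estimate.

\begin{proposition}\label{sharp}
Let $T\ge2L$ and $\gamma>0$, and let $\ep$ and $\delta$ be small in terms of $L,T,\gamma$. If $w\in\cW([0,T])$ satisfies \eqref{int} with $h=\ep$, and \eqref{bd2}, then
\[
\big\|e^{-\psi_0(T,\cdot)/\ep}w(T)\big\|_X\le e^{\gamma/\ep}\|w(\cdot,L)\|_{L^2(0,T)} .
\]
\end{proposition}

\begin{proof}
We may assume that $\delta\le\frac14$ and $\|w(\cdot,L)\|_{L^2}\le1$. By Proposition \ref{rough} and Lemma \ref{growth},
\begin{equation}\label{apriori}
\|w(t)\|_\ep\le e^{K'/(\ep t)}\qquad(0<t\le T),\qquad K'=K'(L,T).
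\end{equation}
We choose successively $\zeta$, then $\eta$, then the bound on $\ep$ and $\delta$.

\emph{Step 1: the weight.} Let $Q=[t_\flat/2,T]\times[0,L]$. Take $0<\zeta<\min(1,t_\flat/2)$ so small that
\[
D:=\{(t,y)\in Q:\beta_0\ge\zeta\}
\]
contains $[t_\flat/2,t_\flat]\times[0,L]$. The set $D'=\{(t,y'):(t,y)\in D,\ y\le y'\le L\}$ is compact. By Lemma \ref{W}, it lies in $\{t<2L\}$, and $\beta_0\ge2c_\zeta>0$ on it. For small $\eta$,
\[
|\psi_\eta-\psi_0|\le\zeta\ \text{ on }Q,\qquad\beta_\eta\ge c_\zeta\ \text{ on }D',\qquad\beta_\eta\le2\zeta\ \text{ on }Q\setminus D,
\]
and $\alpha_\eta,\beta_\eta$ are bounded on $Q$ by a constant depending only on $L$ and $T$.

We use the weight $\psi=\psi_\eta+\zeta$. By (ii) and (iv), $\psi(\cdot,L)\ge0$ on $(0,2L]$, and there is $t_0=t_0(\eta)<t_\flat/2$ with $\psi(t_0,\cdot)\ge1+K'/t_0$.

\emph{Step 2: estimate on $D$.} By \eqref{apriori}, Corollary \ref{cor} applies on $[t_0,2L]$ when $\ep$ is small in terms of $\eta$. For such $\ep$, \eqref{apriori} and Jensen's inequality also give $\int g(2L,y)\,dy\le C_1(L,T)$. Thus
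\[
\frac12\int_{t_0}^{2L}\!\!\int_0^L\beta_\eta g_y^2+\int_{t_0}^{2L}g(t,L)\,dt\le C_1\max_y\beta_\eta(2L,y)+C_\eta(\delta^2+\sqrt\ep).
\]
Since $\beta_0(2L,\cdot)=0$, the right-hand side is as small as we wish if we choose $\eta$ small, and then $\ep$ and $\delta$. For $(t,y)\in D$,
\[
g(t,y)\le g(t,L)+\Big(\frac L{c_\zeta}\int_0^L\beta_\eta g_y^2\,dy\Big)^{1/2}.
\]
By Chebyshev's inequality, we can therefore ensure that there is a set $\mathcal B$ of times, of measure at most $\zeta$, such that
\begin{equation}\label{good}
|z(t,y)|\le e^{\zeta/\ep}\qquad\text{for }(t,y)\in D,\ t\notin\mathcal B .
\end{equation}

\emph{Step 3: dissipation.} Outside $D$ we use a weighted energy estimate of Agmon type. From now on, $C$ depends only on $L$ and $T$. We multiply \eqref{z} by $z$ and integrate:
\[
\frac\ep2\frac d{dt}\int z^2+\ep^2\int z_y^2=\int\beta^2z^2+\int r_1z+\ep\sum\nu(\ep z_y+\alpha z)z .
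\]
By \eqref{bd2} and \eqref{weight}, on the boundary,
\[
\nu(\ep z_y+\alpha z)z\le-\ep zz_t+\big(\delta-\tfrac12-\psi_t\big)z^2\le-\ep zz_t+\beta^2z^2 .
\]
Hence, for $t\ge t_\flat/2$,
\[
\frac\ep2\frac d{dt}\|z\|_X^2\le\|\beta z\|_X^2+C\delta\|z\|_X^2 .
\]
For $t\notin\mathcal B$, \eqref{good} gives $\|\beta z\|_X^2\le4\zeta^2\|z\|_X^2+Ce^{2\zeta/\ep}$. Put $n=\|z\|_X^2+e^{4\zeta/\ep}$. For small $\ep$ and $\delta$, the quantity $\frac\ep2(\log n)'$ is at most $5\zeta^2$ outside $\mathcal B$, and at most $C$ on $\mathcal B$.

We integrate from a time $s\in[t_\flat/2,t_\flat]\setminus\mathcal B$, at which $n(s)\le2e^{4\zeta/\ep}$ by \eqref{good}. This gives $\|z(T)\|_X\le e^{C\zeta/\ep}$. Since $|\psi-\psi_0|\le2\zeta$ at time $T$, it suffices to have chosen $(C+2)\zeta\le\gamma$.
\end{proof}

\subsection{A necessary condition for null controllability}

For the lower bounds, we apply Theorem \ref{carl} to the controlled solution, with the same weights reversed in time.

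\begin{proposition}\label{low}
Let $T\ge2L$, $r\in\mathbb R$ and $\gamma>0$. There is a weight $\psi$ on $[0,T]$ such that
\begin{equation}\label{psi}
\Big|-\frac x2-\psi(t,y)-\Big(R(T-t,x)-r-\frac\gamma2\Big)\Big|\le\frac\gamma8\qquad\text{for }t\le T-2L,
\end{equation}
and a constant $C$, with the following property. Let $0\le t_0\le t_1\le T$ and $h=\mu=\ep$. Let $w\in\cW([t_0,T])$ satisfy \eqref{bd}, and \eqref{int} with constant $\delta'$ on $[t_0,t_1]$ and $\delta$ on $[t_1,T]$. If $w(T)=0$ and $\|v\|_{L^2}\le e^{r/\ep}$, then
\begin{equation}\label{LB}
\int_0^L(\beta g)(t_0,y)\,dy\le2\ep^2\int_0^L\frac{|z_y|}{\sqrt{1+z^2}}(t_0,y)\,dy+C\big(\delta'^2(t_1-t_0)+\delta^2+\ep\big).
\end{equation}
\end{proposition}

\begin{proof}
For $s>0$, the function $\psi(t,y)=r+\gamma/2-\psi_\eta(T+s-t,y)$ satisfies \eqref{weight}, with $\alpha=-\alpha_\eta\ge0$ and $\beta=\beta_\eta$ evaluated at time $T+s-t$. We take $s$ small, and then $\eta$. Lemma \ref{W} (i) and (ii) give \eqref{psi} and $\psi(\cdot,L)\ge r$ on $[0,T]$.

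We add the inequalities \eqref{C} on $[t_0,t_1]$ and $[t_1,T]$. The integrals on the left are nonnegative and $E(T)=0$. Thus $-\ep E(t_0)$ is bounded by the last term of \eqref{LB}. Finally, $\ep\beta pA=\ep^2z_yA\le2\ep^2|z_y|/\sqrt{1+z^2}$.
\end{proof}

\subsection{Proof of Theorem \ref{T1}}

\begin{enumerate}
\item We apply Proposition \ref{rough} to the conjugated adjoint solution, with $\lambda=1+2\delta$ and $\tau=\min(T,h_0/\lambda)$. Since $\|\varphi(0)\|_X\lesssim e^{L/2\ep}\|w(\tau)\|_{H^1}$, Lemma \ref{dual} on $(0,\tau)$ gives the required control. We extend it by zero.

\item By Lemma \ref{W} (i),
\[
|\langle u_0,\varphi(0)\rangle_X|\le\big\|e^{R(T,\cdot)/\ep}u_0\big\|_X\,\big\|e^{-\psi_0(T,\cdot)/\ep}w(T)\big\|_X .
\]
We conclude with Proposition \ref{sharp} and Lemma \ref{dual}.

\item Both upper bounds follow from the second point, since $R$ decreases in $x$. For the lower bound, let $r=R(T,x_0)-\gamma$, and suppose that $u_0$ has a null control with $\|v\|_{L^2}\le e^{r/\ep}$. We use Proposition \ref{low} with $t_0=t_1=0$.

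We have $z(0)=e^{m/\ep}u_0$, where $m=-x/2-\psi(0,\cdot)$ satisfies $m(x_0)\ge3\gamma/8$. Near $x_0$ there is an interval on which $m\ge\gamma/4$ and $|u_0|$ is bounded below. Hence the left-hand side of \eqref{LB} is bounded below by a positive constant as $\ep\to0$. On the other hand,
\[
\frac{|z_y|}{\sqrt{1+z^2}}(0,\cdot)\le\frac{|m'|}\ep+\big|\partial_x\operatorname{arsinh}\big(e^{\max m/\ep}u_0\big)\big| .
\]
The integral of this function is $O(1/\ep)$, because $u_0$ has finitely many intervals of monotonicity. The right-hand side of \eqref{LB} is thus $O(\delta^2+\ep)$, which is impossible for small $\ep$ and $\delta$.

The lower bound for $C_{obs}$ follows by taking $u_0=1$ and using \eqref{Rprop}.\qed
\end{enumerate}

\begin{remark}\label{scale}
Let $F=u$ and $f=-u/\ep$, so that $\delta=1$. The conjugated adjoint problem is then associated with the symmetric form $\ep\int w_y^2-\frac3{4\ep}\int w^2+\frac12\sum w^2$ on $X$. For small $\ep$, this form is negative at $\sin(\pi y/L)$. Its first eigenfunction thus gives a solution $w$ which grows in time, so that $\|\varphi(\cdot,0)\|_{L^2}\le\sqrt{T/\ep}\,\|\varphi(0)\|_X$. Hence $C_{obs}\ge\sqrt{\ep/T}$, and exponential decay fails for every $T$.
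\end{remark}

\subsection{Proof of Theorem \ref{T2}}

Put $t_*=L/\sigma$ and $q_\sigma=1-2\sigma\in[0,1)$. We have
\[
k_T(q)=(1-q^2)\Big(\frac L{q+\sqrt{2-q^2}}-\frac T4\Big),
\]
and $q+\sqrt{2-q^2}$ increases to $2$ on $[0,1]$. Hence $T_\sigma>t_*+2L$, $R_\sigma(T_\sigma)=0$, and $R_\sigma(T)<0$ for $T>T_\sigma$. Since $\cC_J$ is nonincreasing in $T$ and $R_\sigma$ is continuous, it is enough to treat $T>T_\sigma$.

We first check that
\begin{equation}\label{minmax}
\max_{-L\le x\le0}\big((1-\sigma)x+R(T-t_*,x)\big)=R_\sigma(T).
\end{equation}
With $k=k_{T-t_*}$, the function to be maximized is $\min_q\big(k(q)+(q_\sigma-q)x/2\big)$. Restricting the minimum to $q\le q_\sigma$ shows that it is at most $R_\sigma(T)$. If the minimizer of $k$ on $[0,1]$ lies in $[0,q_\sigma]$, equality holds at $x=0$. Otherwise, by convexity, it holds at $x=2k'(q_\sigma)\in[-L,0]$.

\paragraph{Upper bound}
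Let $\gamma>0$ satisfy $R_\sigma(T)+3\gamma<0$. We take $v=0$ until a time $t_1\in(t_*,T-2L)$. If $t_1$ is close to $t_*$ and $\ep$ is small, Lemma \ref{diss} and \eqref{minmax} give, uniformly in $u_0$,
\[
\|u(t_1)\|_\infty\le e^{-c/\ep},\qquad\big\|e^{R(T-t_1,\cdot)/\ep}u(t_1)\big\|_X\le e^{(R_\sigma(T)+\gamma)/\ep}.
\]
Let $\tilde F$ be the $C^1$ function which equals $F$ on $[-s_0,s_0]$ and is affine on each side of this interval. For small $s_0>0$, the second point of Theorem \ref{T1} applies to $\tilde F$ on $(t_1,T)$. It gives a null control of norm at most $e^{(R_\sigma(T)+3\gamma)/\ep}$. By \eqref{max}, the corresponding solution stays in $[-s_0,s_0]$ for small $\ep$. It therefore solves the equation with flux $F$.

\paragraph{Lower bound when $\sigma=1/2$}
Here $R_\sigma(T)=R(T,-L)$. Let $\gamma>0$, take $u_0=s_0/2\in J$, and suppose that there is a null control with $\|v\|_{L^2}\le e^{(R_\sigma(T)-\gamma)/\ep}$. By \eqref{max}, $|u|\le s_0$ for small $\ep$. Then $u/u_0$ has initial datum $1$ and solves the system with flux $\tilde F(u_0s)/u_0$. This flux satisfies $(H_\delta)$ with $\delta=\max_{|s|\le s_0}|F'(s)-1|$. For small $s_0$ and then small $\ep$, this contradicts the third point of Theorem \ref{T1}.

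\paragraph{Lower bound when $\sigma<1/2$}
There is $\bar s\in J\setminus\{0\}$ with $F(\bar s)=\sigma\bar s$. By symmetry we may assume $\bar s>0$. We take $u_0=\bar s$, $\gamma>0$ and $r=R_\sigma(T)-\gamma<0$. Suppose that, along a sequence $\ep\to0$, there are null controls with $\|v\|_{L^2}\le e^{r/\ep}$. Then $V\le\sqrt T\ep^{-1}e^{r/\ep}\to0$.

Let $\psi$ be the weight of Proposition \ref{low}, so that $z=e^{(-x/2-\psi)/\ep}u$. By \eqref{minmax}, there is a compact interval $\omega\subset(-L,0)$ of positive length such that, for all small $\zeta>0$,
\begin{equation}\label{omega}
(1-\sigma)x+R(T-t,x)\ge R_\sigma(T)-\frac\gamma8\quad\text{and}\quad y\le\sigma t\qquad\text{on }I_\zeta\times\omega,
\end{equation}
where $I_\zeta=[t_*-2\zeta,t_*-\zeta]$. We fix such a $\zeta$. We then choose $\sigma<\sigma_1<\sigma_2<\frac12$ and $d>0$ with
\[
d+\sigma_2(t_*-\zeta)\le L-d,\qquad(1-\sigma)\sigma_2<\tfrac14,
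\]
and put $\xi(t,y)=(y-d-\sigma_2t)/\ep$. In Steps 1 to 3 we work on $[0,t_*-\zeta]$, with $\ep$ small.

\emph{Step 1: the effect of the control.} Take $\theta\in(0,1)$ with $(1-\theta)L\le\gamma/4$. The function $m_1=-Ve^{\theta x/\ep}$ satisfies $F'(m_1)\ge\theta$, hence $\cN(m_1)\le0$. It also satisfies both reversed boundary inequalities of Lemma \ref{comp}. So $u\ge m_1$. By \eqref{psi} and \eqref{Rprop},
\begin{equation}\label{neg}
e^{(-x/2-\psi)/\ep}|m_1|\le\sqrt T\ep^{-1}e^{-\gamma/8\ep}\le1,\qquad\text{and thus}\qquad z\ge-1 .
\end{equation}

\emph{Step 2: the front is slow.} Let $s_*\in(0,\bar s)$ be the first positive zero of $F(s)-\sigma_1s$. Let $U$ solve $U'=F(U)-\sigma_1U$ with $U(0)=s_*/2$. It increases from $0$ to $s_*$ on $\mathbb R$. We put
\[
m_2=U(\xi)-V(t)-\kappa(t),\qquad\kappa(t)=U(-d/\ep)+\sigma_2^{-1}\big(s_*-U(\xi(t,L))\big).
\]
Since $\xi(t,L)\ge d/\ep$, the function $\kappa$ tends to $0$ uniformly. Also $\ep\kappa'=U'(\xi(t,L))\ge0$. Thus
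\[
\cN(m_2)=\ep^{-1}U'\big(\sigma_1-\sigma_2+F'(m_2)-F'(U)\big)-V'-\kappa'\le0 .
\]
At $x=0$ we have $\ep(\partial_t+\partial_x)m_2=-\sigma_2U'-|v|\le v$. At $x=-L$ we have $m_2\le-V\le u$, and at $t=0$ we have $m_2\le\bar s$. Hence $u\ge m_2$, and $u\ge s_*/4$ wherever $\xi\ge0$.

\emph{Step 3: the tail behind the front.} Put
\[
e_1=e^{(1-\sigma)\xi},\qquad e_2=e_1\,e^{-(1/2-\sigma)y/\ep},\qquad\mathcal L_a=\partial_t+a\partial_x-\ep\partial_x^2 .
\]
We compute
\[
\ep\mathcal L_ae_1=(1-\sigma)(a-1+\sigma-\sigma_2)e_1,\qquad
\ep\mathcal L_ae_2=\big(\tfrac a2-\tfrac14-(1-\sigma)\sigma_2\big)e_2 .
\]
So we can fix $s_1\in(0,s_*/8]$ such that $\mathcal L_a(e_1-e_2)\le0$ and $\mathcal L_am_1\le0$ for every $a\in F'([-s_1,s_1])$. Let $\Theta\le2s_1$ be a smooth function with $\Theta(s)=s$ for $s\le s_1$, and let
\[
m_3=\Theta\big(s_1(e_1-e_2)\big)+m_1 .
\]
We have $m_3\le u$ at $t=0$. The same holds at $x=-L$ by Step 1, and wherever $\xi\ge0$ by Step 2; this includes $x=0$. Where $\xi<0$, we have $m_3=s_1(e_1-e_2)+m_1\in[-s_1,s_1]$, so $\cN(m_3)\le0$. Hence $u\ge m_3$.

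On $I_\zeta\times\omega$ we have $x/\ep\le\xi<0$, and so $u\ge\frac{s_1}2e^{(1-\sigma)x/\ep}+m_1$. By \eqref{psi}, \eqref{omega} and \eqref{neg}, $z\ge\frac{s_1}2e^{\gamma/4\ep}-1$ there. Consequently
\begin{equation}\label{gpos}
g\ge\gamma/5\qquad\text{on }I_\zeta\times\omega .
\end{equation}

\emph{Step 4: choice of $t_0$.} We use Moser's logarithmic estimate \cite{Mo}. By \eqref{max}, $w$ satisfies \eqref{int} on $[0,T]$ with a constant $\delta'$ depending only on $F$ and $J$. By \eqref{neg} and \eqref{max}, the function $\ell=\log(2+z)$ satisfies $0\le\ell\le C/\ep$ on $I_\zeta$. From \eqref{z} and \eqref{bd},
\[
\ep\ell_t\ge\ep^2\ell_{yy}+\tfrac12\ep^2\ell_y^2-C,\qquad|\ep\ell_t+\ep\partial_\nu\ell|\le C+e^{-r/\ep}|v| .
\]
Hence
\[
\frac d{dt}\Big(\ep\int\ell+\ep^2\sum\ell\Big)\ge\frac{\ep^2}2\int\ell_y^2-C-2e^{-r/\ep}|v| .
\]
Integrating over $I_\zeta$, we find $t_0\in I_\zeta$ with $\ep^2\int\ell_y^2(t_0)\le C/\zeta$. Since $|z_y|/\sqrt{1+z^2}\le3|\ell_y|$, the first term on the right of \eqref{LB} tends to $0$ with $\ep$.

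\emph{Step 5: conclusion.} Let $t_1=t_*+\zeta$. By Lemma \ref{diss} and \eqref{max}, $u$ tends to $0$ uniformly on $[t_1,T]$. So \eqref{int} holds there with $\delta\to0$. Letting $\ep\to0$ in \eqref{LB} and using \eqref{gpos}, we obtain
\[
\frac\gamma5\,|\omega|\min\beta\le3C\delta'^2\zeta .
\]
Here $\omega$, $\beta$, $C$ and $\delta'$ do not depend on $\zeta$. This is a contradiction for small $\zeta$, and the proof is complete.\qed

\section*{Conclusion and open problems}

In one space dimension, a Carleman method can give the exact threshold for exponential decay of the cost, and the exact exponent, in situations where no spectral expansion exists. Several questions are not settled here.

In Theorem \ref{T1} we do not identify the exponent for $T<2L$. Nor do we treat time-dependent velocities that stay at a fixed distance from a constant; this would require solving the analogue of \eqref{weight} with variable coefficients. In Theorem \ref{T2}, for $T\le T_\sigma$, we exclude exponential decay but do not decide whether the cost stays bounded. Finally, the functional $E$ is specific to real solutions in dimension one, so the method says nothing about the strips of \cite{CG2}.

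\appendix
\section{Construction of the weights}\label{app}

We prove Lemma \ref{W}. We solve a complex Burgers equation along its characteristics, through a fixed point equation in the upper half-plane $\HH$. The same device appears in Biane's study of free convolution \cite{B}.

We use the uniqueness part of the Denjoy--Wolff theorem \cite[Chapter 5]{Sh}, in the following form. Call a fixed point of a holomorphic map $\HH\to\HH$ \emph{distinguished} if it lies in $\HH$, or if it is real and the map extends holomorphically near it with derivative at most $1$. Then a map other than the identity has at most one distinguished fixed point.

With principal branches, we define on $\HH$
\[
H_\eta(q)=\frac{Lq}{\sqrt{2-q^2}}+i\eta(-iq)^{1/2},\qquad0\le\eta\le1 .
\]
Write $q=\sqrt2\sin\vartheta$ with $|\Re\vartheta|<\pi/2$ and $\Im\vartheta>0$. Then $H_0(q)=L\tan\vartheta\in\HH$. The function $H_0$ tends to $iL$ at infinity and to $\infty$ at $\pm\sqrt2$. It is holomorphic across $(-\sqrt2,\sqrt2)$, and its boundary values are not real for $|q|>\sqrt2$. The second term of $H_\eta$ has its argument in $(\pi/4,3\pi/4)$, so
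\begin{equation}\label{im}
\Im H_\eta(q)\ge\Im H_0(q)+\eta\sqrt{|q|/2}.
\end{equation}

\paragraph{Definition}
For $t,\eta>0$ and $y\in[0,L]$, we consider the equation
\begin{equation}\label{q}
tq=y+H_\eta(q).
\end{equation}
By \eqref{im}, the map $(y+H_\eta)/t$ sends the compact convex set $\{\Im q\ge\eta^2/2t^2,\ |q|\le M\}$ into itself for large $M$. It therefore has a fixed point $q=q_\eta(t,y)\in\HH$. This map is not a M\"obius transformation. By the Schwarz--Pick lemma, the fixed point is unique and $|H_\eta'(q)|<t$. Thus $q_\eta$ is smooth in $(t,y,\eta)$, and
\[
q_y=\frac1{t-H_\eta'(q)},\qquad\Re q_y>0,\qquad q_t=-qq_y .
\]
Since $H_\eta(-\bar q)=-\overline{H_\eta(q)}$, uniqueness gives $\Re q_\eta(t,0)=0$. Hence $\Re q_\eta\ge0$.

Equation \eqref{q} says that $q_\eta$ is a critical point of
\[
\Psi_\eta(q)=\frac{q^2-1}4\,t-\frac{yq}2+\frac L2\sqrt{2-q^2}+\frac\eta3(-iq)^{3/2}.
\]
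We set $\psi_\eta=\Re\Psi_\eta(q_\eta)$. Then
\[
\alpha_\eta=-\tfrac12\Re q_\eta,\qquad\partial_t\psi_\eta=\tfrac14\Re(q_\eta^2-1),\qquad\partial_\eta\psi_\eta=\tfrac13\Re(-iq_\eta)^{3/2}.
\]
Conditions \eqref{weight} hold with $\beta_\eta=\frac12\Im q_\eta$. Indeed, the second one is the imaginary part of $q_t=-qq_y$.

\paragraph{The limit $\eta\to0$}
Let $(t_n,y_n,\eta_n)\to(t,y,0)$ with $t>0$, and let $q_n$ be the corresponding solutions. By \eqref{q}, the sequences $q_n$ and $H_0(q_n)$ are bounded. Any limit point $q$ therefore solves $tq=y+H_0(q)$ and lies in $\HH\cup(-\sqrt2,\sqrt2)$. If $q$ is real, then $H_0'(q)\le t$, because
\[
\Re H_0'(q_n)\le\Re H_0'(q_n)+\tfrac{\eta_n}2\Re(-iq_n)^{-1/2}=\Re H_{\eta_n}'(q_n)<t_n .
\]
So $q$ is the distinguished fixed point $q_0(t,y)$ of $(y+H_0)/t$. It follows that $q_0$ is continuous and that $q_\eta\to q_0$ locally uniformly. This gives the convergence statement, with $\psi_0=\Re\Psi_0(q_0)$ and $\beta_0=\frac12\Im q_0$.

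\paragraph{Properties (i) and (iii)}
On $(-\sqrt2,\sqrt2)$, let $P(q)=tq-H_0(q)$, so that $P'(q)=t-2L(2-q^2)^{-3/2}$. The point $q_0(t,y)$ is real if and only if $y\in P(\{P'\ge0\})$. This set is empty or is an interval symmetric about $0$, which proves (iii). It is empty for $t<L/\sqrt2$.

If $t\ge2L$, then $P'\ge0$ on $[0,1]$ and $P(1)=t-L\ge L$. So $q_0\in[0,1]$, and $q_0$ minimizes on $[0,1]$ the convex function $\Psi_0(q)=k_t(q)-qx/2$. This is (i).

\paragraph{Property (ii)}
On the curve $\{\Re q^2=1,\ \Re q>0,\ \Im q>0\}$, we have $\sqrt{2-q^2}=\bar q$. For $y=L$ and $\eta=0$, it follows that $\Re\Psi_0=0$ on this curve, and that \eqref{q} reads $t=2L\Re(1/q)$ there. This equation has a solution on the curve for every $t\in(0,2L)$. Hence $\psi_0(t,L)=0$ for $t<2L$, and for $t=2L$ by continuity. For $t\ge2L$ we use (i) and \eqref{Rprop}.

\paragraph{Property (iv)}
Harnack's inequality gives $\Im H_0(q)\ge c\Im q/(1+|q|^2)$. Since $t\Im q_\eta\ge\Im H_0(q_\eta)$, we have $|q_\eta|\to\infty$ as $t\to0$, uniformly in $y$ and $\eta$. Thus
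\[
tq_\eta=\big(y+iL+o(1)\big)+i\eta(-iq_\eta)^{1/2}.
\]
For some $t_\flat<L/\sqrt2$ and all $t\le t_\flat$, both terms lie in the convex cone $\{|\arg q-\pi/2|\le3\pi/10\}$, and so does $q_\eta$. Moreover $|q_\eta|\ge\eta^2/2t^2$ by \eqref{im} and \eqref{q}. Therefore
\[
\partial_\eta\psi_\eta\ge\tfrac13\cos(9\pi/20)\,|q_\eta|^{3/2}\ge c\eta^3t^{-3}.
\]
We integrate in $\eta$. Since $\alpha_\eta\le0$, we have $\psi_0(t,y)\ge\psi_0(t,L)=0$, and (iv) follows.\qed

\begin{thebibliography}{99}

\bibitem{B} \textsc{Biane, P.,} 1997, On the free convolution with a semi-circular distribution. \textit{Indiana Univ. Math. J.}, \textbf{46}, 705--718.

\bibitem{CG1} \textsc{Cornilleau, P., Guerrero, S.,} 2009, Controllability and observability of an artificial advection-diffusion problem. arXiv:0902.4881.

\bibitem{CG2} \textsc{Cornilleau, P., Guerrero, S.,} 2013, On the cost of null-control of an artificial advection-diffusion problem. \textit{ESAIM Control Optim. Calc. Var.}, \textbf{19}, 1209--1224.

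\bibitem{CoG} \textsc{Coron, J.-M., Guerrero, S.,} 2005, Singular optimal control: a linear 1-D parabolic-hyperbolic example. \textit{Asymptot. Anal.}, \textbf{44}, 237--257.

\bibitem{DE} \textsc{Dard\'e, J., Ervedoza, S.,} 2019, On the cost of observability in small times for the one-dimensional heat equation. \textit{Anal. PDE}, \textbf{12}, 1455--1488.

\bibitem{FZ} \textsc{Fern\'andez-Cara, E., Zuazua, E.,} 2000, Null and approximate controllability for weakly blowing up semilinear heat equations. \textit{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, \textbf{17}, 583--616.

\bibitem{Gl} \textsc{Glass, O.,} 2010, A complex-analytic approach to the problem of uniform controllability of a transport equation in the vanishing viscosity limit. \textit{J. Funct. Anal.}, \textbf{258}, 852--868.

\bibitem{GG} \textsc{Glass, O., Guerrero, S.,} 2007, On the uniform controllability of the Burgers equation. \textit{SIAM J. Control Optim.}, \textbf{46}, 1211--1238.

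\bibitem{GL} \textsc{Guerrero, S., Lebeau, G.,} 2007, Singular optimal control for a transport-diffusion equation. \textit{Comm. Partial Differential Equations}, \textbf{32}, 1813--1836.

\bibitem{H} \textsc{Halpern, L.,} 1986, Artificial boundary conditions for the linear advection diffusion equation. \textit{Math. Comp.}, \textbf{46}, 425--438.

\bibitem{KL} \textsc{Koike, K., Laheurte, V.,} 2026, Uniform null-controllability times for the Coron--Guerrero problems are $2$ and $2+2\sqrt2$. arXiv:2609.35355.

\bibitem{LL} \textsc{Laurent, C., L\'eautaud, M.,} 2023, On uniform controllability of 1D transport equations in the vanishing viscosity limit. \textit{C. R. Math.}, \textbf{361}, 265--312.

\bibitem{Le} \textsc{L\'eautaud, M.,} 2012, Uniform controllability of scalar conservation laws in the vanishing viscosity limit. \textit{SIAM J. Control Optim.}, \textbf{50}, 1661--1699.

\bibitem{Li} \textsc{Lissy, P.,} 2015, Explicit lower bounds for the cost of fast controls for some 1-D parabolic or dispersive equations, and a new lower bound concerning the uniform controllability of the 1-D transport-diffusion equation. \textit{J. Differential Equations}, \textbf{259}, 5331--5352.

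\bibitem{Mi} \textsc{Miller, L.,} 2010, A direct Lebeau--Robbiano strategy for the observability of heat-like semigroups. \textit{Discrete Contin. Dyn. Syst. Ser. B}, \textbf{14}, 1465--1485.

\bibitem{Mo} \textsc{Moser, J.,} 1964, A Harnack inequality for parabolic differential equations. \textit{Comm. Pure Appl. Math.}, \textbf{17}, 101--134.

\bibitem{Sh} \textsc{Shapiro, J. H.,} 1993, \textit{Composition operators and classical function theory}. Springer, New York.

\bibitem{Z} \textsc{Zelenyak, T. I.,} 1968, Stabilization of solutions of boundary value problems for a second order parabolic equation with one space variable. \textit{Differential Equations}, \textbf{4}, 17--22.

\end{thebibliography}
\end{document}
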